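# The Simulator Complexity of Sound Online Play in Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms such as continual resolving aim to play one match without paying for a solution of the whole game. We determine how far this is possible in two-player zero-sum games with perfect recall that last $H$ rounds, offer $A$ actions per round and have payoffs in $[-1,1]$. The game is accessed through a simulator that samples transitions and samples histories from information sets.

For every fixed $H$ and $\epsilon\in(0,0.9]$, the worst-case number of calls per move needed for exploitability $\epsilon$ is $\exp(\Theta((\log A)^H))$. When the state is observed, this number is polynomial in $A$.

The lower bound can be nearly the size of the game. There are games with $N$ histories, two rounds and $N^{o(1)}$ actions in which the first move alone requires $N^{1-o(1)}$ calls. The same holds with at most $\log_2\log_2N$ rounds and $\mathrm{poly}(\log\log N)$ actions. In both families, an algorithm with $S$ precomputed bits and $Q$ calls needs $(S+1)Q\ge N^{1-o(1)}$ to reach exploitability $0.9$.

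## 1 Introduction

A match visits a tiny part of a game, so one hopes that playing it well is much cheaper than solving the game. When the state is observed, sparse sampling confirms this. In a game with $H$ rounds and $A$ actions, it plays within $\epsilon$ of optimally using $(AH/\epsilon)^{O(H)}$ simulator calls per move, however many outcomes chance has [12, 13].

With imperfect information, decisions in different parts of the game have to be coordinated. Safe resolving [5] and continual resolving [14] do this by working with entire public states. Šustr, Kovařík and Lisý [19] formulated continual resolving for general extensive-form games and introduced a Monte Carlo version that needs no evaluation function. Their stated bound grows with the number of information sets. They also observed that in Phantom Tic-Tac-Toe a public state occupies a whole level of the game. This raises the question of whether a domain-independent online algorithm can be both sound and much cheaper than an offline solver.

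Later work has attacked several parts of the problem. Knowledge-limited subgame solving avoids large public states, but it can increase exploitability unless it is restricted [22]. Concentrating samples on the current information set can also make an algorithm unsound [20]. Particle methods remove the dependence on the number of hidden states, but their guarantees depend on the number of policies [2]. On the negative side, Zhang and Sandholm [21] constructed games of size $N$ whose $\epsilon$-equilibrium certificates have size $N^{1-O(\epsilon)}$. Those games have depth $\log_2N$, so this is still only singly exponential in the depth.

We prove matching bounds for games played in a fixed number of rounds, at fixed accuracy:

| Games | Simulator calls per move |
|---|---|
| Observed state, $H$ rounds [13] | $A^{O(H)}$ |
| Imperfect information, one round | $A^{\Theta(1)}$ |
| Imperfect information, two rounds | $A^{\Theta(\log A)}$ |
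| Imperfect information, $H$ rounds | $\exp(\Theta((\log A)^H))$ |

For $H\ge2$, the lower bound equals the size of the hard games up to an exponent of $1-o(1)$. An algorithm with fewer calls loses most of its matches against a fixed equilibrium opponent. The bound also limits what blueprints and evaluation functions can achieve. A version with roughly twice as many rounds holds when all actions are public, as in poker. The matching algorithm nests one regret minimizer per round and never enumerates a public state.

The proofs use several existing ideas.

- The hard games adapt the dispute between two competing provers of Feige and Kilian [11].
- We hide the answer to this dispute by an expansion argument of the kind used for expander codes [17] and in property testing [3].
- We remove precomputed data by a direct-product argument, as in [1].
- The algorithm is a recursive form of CFR-D [5], and its nested restarts resemble those in [9, 16]. It is evaluated on demand, as in local algorithms for graphs [15].

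## 2 Background

We first fix the class of games and the way in which an algorithm accesses them.

### 2.1 Imperfect Information Games

We consider finite two-player zero-sum games with $H$ rounds.

- Chance selects a history of round 1, called the *deal*.
- At a history of round $r\le H$, the players simultaneously choose one of $A\ge2$ actions each. Chance then selects a history of round $r+1$.
- Histories of round $H+1$ are terminal and have payoffs $u_1=-u_2\in[-1,1]$.
- For each player, the histories of each round are partitioned into *information sets*. Recall is perfect.

Alternating moves, shorter matches and smaller action sets are represented by adding actions and rounds that have no effect. We keep only histories that are possible for chance, and denote their number by $N$. A player's information set in round 1 is called the player's *type*.

### 2.2 Exploitability and Counterfactual Values

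For a behavioral profile $\sigma$, the probability of reaching $h$ factors as $\pi_c(h)\pi_1^\sigma(h)\pi_2^\sigma(h)$. We write $o$ for the opponent of player $i$. The *exploitability* of a strategy of Player 1 is the value of the game minus the payoff that the strategy guarantees.

Let $u_i^\sigma(h,a)$ be the expected payoff when $i$ plays $a$ at $h$ and all other decisions follow $\sigma$. The *counterfactual values* at an information set $I$ of player $i$ are

$$v_i^\sigma(I,a)=\sum_{h\in I}\pi_c(h)\pi_o^\sigma(h)u_i^\sigma(h,a),\qquad v_i^\sigma(I)=\sum_a\sigma(I,a)v_i^\sigma(I,a).$$

For a pure strategy $\nu$, switching from $\sigma_i$ to $\nu$ one round at a time gives the identity behind counterfactual regret minimization [23]:

$$u_i(\nu,\sigma_o)-u_i(\sigma)=\sum_I\pi_i^\nu(I)\big(v_i^\sigma(I,\nu(I))-v_i^\sigma(I)\big).\tag{1}$$

We also use the standard bound for exponential weights [6, Theorem 2.2]. Let $\phi_1,\dots,\phi_T\in[-1,1]^A$ and $\eta=\sqrt{2\ln A/T}$. Let $w_s$ be the distribution with $w_s(a)\propto\exp(\eta\sum_{s'<s}\phi_{s'}(a))$. Then every action $a$ satisfies

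$$\frac1T\sum_{s=1}^T\big(\phi_s(a)-\langle w_s,\phi_s\rangle\big)\le\eta.\tag{2}$$

### 2.3 Online Algorithms

An online algorithm receives its current information set and returns an action. It may keep any data during the match. It can make two kinds of *simulator calls*:

- $\mathrm{Step}(h,a_1,a_2)$ samples the next history, together with its payoff if it is terminal.
- $\mathrm{Sample}(I)$, for an information set of either player, samples $h\in I$ with probability proportional to $\pi_c(h)$.

A returned history lists the actions and information sets of both players along it. The second call is the determinization used in information-set tree search [7]. We count it as one call, although it can be hard to implement in some domains [18].

The exploitability of an algorithm is that of the strategy it induces, averaged over its own randomness and that of the simulator. This is the expected strategy evaluated in [19].

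**Definition 2.1.** $Q^*(H,A,\epsilon)$ is the least $Q$ such that some online algorithm making at most $Q$ calls per move has exploitability at most $\epsilon$ in every game with $H$ rounds and $A$ actions.

Our main lower bound allows two further resources. The first is $S$ *precomputed bits*, produced from the entire game with unlimited computation. They may encode a blueprint or an evaluation function. The second is a *type query*, which reveals the complete game below all deals in one type of either player. By perfect recall, one type query suffices to answer any simulator call.

## 3 Games in Which Online Play Is Hard

In the games of this section, each type has a list of polynomials, and the optimal strategy is to state them truthfully. A referee can expose a false statement using a few linear relations attached to the current deal. However, the last polynomial of a type cannot be inferred without reading a large part of the game.

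### 3.1 Deals and Polynomials

Fix integers $H\ge1$ and $b\ge2$, and set

$$L=b^H,\qquad D=2400(H+1),\qquad n=41D^2\,2^L.$$

Let $X$ and $Y$ be disjoint sets of size $n$. They will be the types of the two players.

**Lemma 3.1 (Sparse deals).** *There is a bipartite multigraph on $X\cup Y$, formed by $D$ perfect matchings, in which every vertex set $U$ with $1\le|U|\le2^L$ spans fewer than $2|U|$ edges.*

Fix such a graph. We write an edge as $e=(x,y,z)$, where the *color* $z\in\{1,\dots,D\}$ is the index of its matching.

Choose a prime $q$ with $3D<q\le6D$. In $\mathbb F_q$, fix $3D+1$ distinct points: one point $\omega$ and three points $\alpha_z,\beta_z,\gamma_z$ for each color. Let $\mathcal P$ be the space of polynomials over $\mathbb F_q$ of degree less than 24.

A game $G_f$ is specified by polynomials $f_{v,j}\in\mathcal P$, one for each vertex $v$ and each *level* $j\in\{1,\dots,L\}$. We set $f_{v,0}=0$. The edge $e=(x,y,z)$ carries three *check values* for every level $j$:

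$$\begin{aligned}
c_{e,j}&=f_{x,j}(\alpha_z)-f_{y,j}(\alpha_z),\\
c^1_{e,j}&=f_{x,j}(\beta_z)-f_{y,j-1}(\gamma_z),\\
c^2_{e,j}&=f_{y,j}(\beta_z)-f_{x,j-1}(\gamma_z).
\end{aligned}\tag{3}$$

### 3.2 Dispute Game

Chance deals a uniformly random edge $e=(x,y,z)$. Player 1 sees only $x$ and Player 2 sees only $y$. A public variable $\ell$ starts at 0. Round $r$ uses the step size $d=b^{H-r}$ and has three parts.

1. Each player secretly submits $b$ polynomials from $\mathcal P$ as *claims* for the levels $\ell+d,\ell+2d,\dots,\ell+bd$. We denote the claims for level $j$ by $p_j$ and $p'_j$. If $r>1$, level $\ell+bd$ already has claims. These remain in force, and the new submissions for that level are ignored.
2. Level $j$ *clashes* if $p_j(\alpha_z)-p'_j(\alpha_z)\ne c_{e,j}$. The referee publicly announces the least $k$ such that level $\ell+kd$ clashes. We call $k$ the *verdict*. If no level clashes, the verdict is 0 and the match is a draw.
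3. The variable $\ell$ is replaced by $\ell+(k-1)d$.

Verdict 0 is possible only in round 1, because afterwards the highest level under consideration is known to clash.

After round $H$, the dispute concerns the adjacent levels $\ell$ and $\ell+1$. Set $p_0=p_0'=0$. Player 1 *passes* if

$$p_{\ell+1}(\beta_z)-p'_\ell(\gamma_z)=c^1_{e,\ell+1},$$

and Player 2 passes if

$$p'_{\ell+1}(\beta_z)-p_\ell(\gamma_z)=c^2_{e,\ell+1}.$$

If exactly one player passes, that player wins 1. Otherwise the match is a draw.

The game has $A=q^{24b}$ actions. The subtree below a deal depends on $f$ only through the check values of that deal. The *truthful* strategy of type $v$ always claims $f_{v,j}$ for level $j$.

**Lemma 3.2 (False claims lose).** *Suppose that one player is truthful, and fix the type and a pure strategy of the other. If all of the latter's first-round claims are true, the match is a draw. Otherwise that player's expected payoff is at most $-0.98$. In particular, truthful play is a Nash equilibrium and $G_f$ has value 0.*

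**Lemma 3.3 (Few deals reveal nothing).** *Let all $f_{v,j}$ with $j\ge1$ be independent and uniform in $\mathcal P$. The vector $(f_{x,L}(\omega))_{x\in X}$ is uniform, and it is independent of the check values of any fixed set of at most $2^L$ edges.*

### 3.3 Lower Bound

Together, the two lemmas give our main result.

**Theorem 3.4 (Lower bound).** *For all $H\ge1$ and $b\ge2$, the games $G_f$ have $H$ rounds, $A\le(6D)^{24b}$ actions and $N$ histories, where*

$$2^{b^H}\le N\le A^{2H+1}\,2^{b^H}.$$

*Suppose that an online algorithm for Player 1 uses $S$ precomputed bits and makes at most $Q\ge1$ type queries before its first move. If*

$$(S+1)\,Q\le 2^{b^H}/D,$$

*then in some $G_f$ its expected payoff against the truthful strategy is below $-0.9$. Its exploitability therefore exceeds $0.9$.*

The proof is in Appendix A. The algorithm may know the graph and all rules of the family, and its computation time is unrestricted. The largest possible exploitability in these games is 1.

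**Corollary 3.5 (Nearly linear cost).** *In each of the following classes there are arbitrarily large games in which exploitability at most $0.9$ requires $(S+1)Q\ge N^{1-o(1)}$:*

1. *games with two rounds and $2^{O(\sqrt{\log N})}$ actions;*
2. *games with $H\le\log_2\log_2N$ rounds and $H^{O(1)}$ actions.*

For the first class, take $H=2$ and let $b\to\infty$. Then $A=2^{O(b)}$ and $N=2^{b^2+O(b)}$. For the second, take $b=2$ and let $H\to\infty$. Then $A=H^{O(1)}$ and $N=2^{2^H+O(H\log H)}$, so the cost is doubly exponential in the number of rounds. With an observed state and the same parameters, sparse sampling would use $N^{o(1)}$ calls in both cases.

### 3.4 Public Actions

Like imperfect-information Goofspiel, the dispute game has secret moves and public outcomes. Neither is essential to its difficulty. Call a game *poker-like* if chance acts only at the deal, and the only later observations are the players' actions, all of which are public.

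**Theorem 3.6 (Public actions).** *For all $H\ge1$ and $b\ge2$, there is a family of poker-like games with $2H-1$ rounds and $q^{24b}$ actions with the following property. Any algorithm with $S$ precomputed bits and at most $Q\ge1$ simulator calls before its first move, where $(S+1)Q\le2^{b^H}/D$, has exploitability above $0.9$ in some game of the family.*

The proof replaces the referee's announcements by tables included in the deal (Appendix A.5). This enlarges the game, so the bound in Theorem 3.6 is no longer nearly linear in $N$.

## 4 Nested Monte Carlo Resolving

We now match the dependence on $A$ in Theorem 3.4. The algorithm holds the strategies of earlier rounds fixed while it learns those of later rounds. Beliefs at an information set then stay fixed throughout a run of its regret minimizer. For fixed $H$ and $\epsilon$, each run needs only $O(\log A)$ iterations.

Set

$$T=\left\lceil\frac{32H^2\ln A}{\epsilon^2}\right\rceil,\qquad \eta=\sqrt{\frac{2\ln A}{T}},\qquad R=\left\lceil\frac{8HA^{H-1}}{\epsilon}\right\rceil.$$

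Iterations are indexed by $\tau=(\tau_1,\dots,\tau_H)\in\{1,\dots,T\}^H$. The strategy in round $r$ depends only on $\tau_1,\dots,\tau_r$. No strategy is stored. Algorithm 1 samples from it on demand, with fresh randomness in every recursive call. We write $J_k(h)$ for the opponent's information set in round $k$ along $h$.

**Algorithm 1:** $\mathrm{Act}(I;\tau_1,\dots,\tau_r)$, for a round-$r$ information set $I$ of player $i$.

1. Set $\Phi(a)=0$ for every action $a$.
2. For $s=1,\dots,\tau_r-1$:
   - **Sample a history.** Draw $h\leftarrow\mathrm{Sample}(I)$. Accept it if, for every $k<r$, the call $\mathrm{Act}(J_k(h);\tau_1,\dots,\tau_k)$ returns the opponent's round-$k$ action in $h$. Repeat until acceptance, at most $R$ times. If all trials fail, go to the next $s$.
   - **Sample the opponent's move.** Set $a'\leftarrow\mathrm{Act}(J_r(h);\tau_1,\dots,\tau_{r-1},s)$.
   - **Evaluate the actions.** Draw $\tau'_{r+1},\dots,\tau'_H$ independently and uniformly. For each $a$, simulate a continuation from $h$ in which $i$ plays $a$ and the opponent plays $a'$. In each round $k>r$, both players use $\mathrm{Act}(\,\cdot\,;\tau_1,\dots,\tau_{r-1},s,\tau'_{r+1},\dots,\tau'_k)$. Add the resulting payoff of $i$ to $\Phi(a)$.
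3. Return $a$ with probability proportional to $\exp(\eta\Phi(a))$.

To play a match, the algorithm draws $\tau$ uniformly at the start. In round $r$, it plays $\mathrm{Act}(I;\tau_1,\dots,\tau_r)$ at its current information set $I$.

**Theorem 4.1 (Upper bound).** *Let $0<\epsilon\le1$. In every game with $H$ rounds and $A$ actions, this algorithm has exploitability at most $\epsilon$. It uses no precomputation and makes at most $\exp(O(T^H))$ simulator calls per move, where the implied constant is absolute.*

The proof is in Appendix B. Combining the two bounds determines the cost of online play.

**Corollary 4.2 (Simulator complexity).** *For every fixed $H\ge1$ and $\epsilon\in(0,0.9]$, as $A\to\infty$,*

$$Q^*(H,A,\epsilon)=\exp\big(\Theta((\log A)^H)\big).$$

The upper bound is Theorem 4.1. For the lower bound, apply Theorem 3.4 with $S=0$ and $b=\lfloor\log A/(24\log q)\rfloor$, and add duplicate actions until there are exactly $A$.

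In particular, one-round games with $N^{o(1)}$ actions can be played with $N^{o(1)}$ calls. Two rounds is thus the least number for which the first part of Corollary 3.5 can hold.

## 5 Conclusion

For a fixed number of rounds and fixed accuracy, sound online play costs $\exp(\Theta((\log A)^H))$ simulator calls in the worst case. Already with two rounds, this can be nearly the size of the game, even though the action sets are comparatively tiny. A polynomial saving over offline solving therefore requires structure beyond a short horizon, or a substantial amount of precomputed data.

The results concern worst-case query complexity. Their constants are large, and we do not propose Algorithm 1 as a practical player. We have not determined the exact dependence on $\epsilon$, or on $H$ when $A$ is constant. We also do not know whether the tradeoff between $S$ and $Q$ is tight. Finally, the upper bound assumes that both players know the round number. The lower bounds apply to any class containing our games, including the general extensive-form games of [19].

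# Appendix

## A The Proofs of Theorems 3.4 and 3.6

We prove the three lemmas of Section 3 and then combine them.

### A.1 Sparse Deals

*Proof of Lemma 3.1.* We use the usual first-moment argument for random graphs (see [10]). Choose the $D$ matchings independently and uniformly.

Suppose that a set $U$ of size $u$ spans at least $2u$ edges. Then there are $2u$ pairs $(x,z)$ with $x\in U\cap X$ whose matched vertices lie in $U$. There are at most $\binom{Du}{2u}$ choices of such pairs. A uniform matching maps $k$ specified vertices into $U\cap Y$ with probability at most $(u/n)^k$. The probability that some set of size $u$ violates the lemma is therefore at most

$$\binom{2n}{u}\binom{Du}{2u}\left(\frac un\right)^{2u}
\le\left[\frac{2\mathrm en}{u}\left(\frac{\mathrm eD}{2}\right)^2\left(\frac un\right)^2\right]^u
=\left(\frac{\mathrm e^3D^2u}{2n}\right)^u.$$

For $u\le2^L=n/(41D^2)$, this is at most $4^{-u}$. The sum over all $u\ge1$ is less than 1. ∎

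### A.2 Dispute Game Properties

*Proof of Lemma 3.2.* The two roles are symmetric, so let Player 2 be truthful. Fix the type $x$ and a pure strategy of Player 1. Given $x$, the color $z$ is uniform. Her claims depend only on $x$ and the earlier verdicts. By (3), level $j$ clashes exactly when

$$p_j(\alpha_z)\ne f_{x,j}(\alpha_z).$$

A true claim thus never clashes, which proves the first assertion.

Suppose that some first-round claim is false. Define a *reference play* in which each verdict points to the lowest of the $b$ current levels whose claim is false. Such a level exists in every round, because the selected false claim becomes the highest one of the next round. The reference play does not depend on $z$.

Throughout the reference play, the claim at level $\ell$ is true. Indeed, $\ell$ starts at 0, and each update either leaves it unchanged or moves it to a current level below the first false claim. At the end, the claim at level $\ell+1$ is false.

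Call $z$ *exceptional* if one of the $H$ selected false claims agrees with the true polynomial at $\alpha_z$, or if the final claim $p_{\ell+1}$ agrees with the true polynomial at $\beta_z$. Distinct polynomials in $\mathcal P$ agree at no more than 23 points. Hence at most $23(H+1)\le D/100$ colors are exceptional.

For any other color, induction over the rounds shows that the actual play equals the reference play. Player 2 passes, because $p'_{\ell+1}$ and $p_\ell$ are both true. Player 1 fails, because $p'_\ell$ is true and $p_{\ell+1}(\beta_z)\ne f_{x,\ell+1}(\beta_z)$. Her expected payoff is at most $-0.99+0.01=-0.98$.

It follows that the truthful strategy guarantees each player at least 0. ∎

### A.3 Information in a Set of Deals

*Proof of Lemma 3.3.* The *targets* $f_{x,L}(\omega)$ and the check values are linear forms in the uniformly random coefficient vector of $f$. Let $E$ be a set of at most $2^L$ edges. It suffices to show that the targets are linearly independent modulo the span of the check forms of $E$.

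Suppose instead that some linear combination of targets and check forms of $E$ vanishes identically, and that some target has a nonzero coefficient. Call a form *used* if its coefficient is nonzero. Call a pair $(v,j)$ with $j\ge1$ *active* if $f_{v,j}$ occurs in a used form.

Consider an active pair $(v,j)$. The terms involving $f_{v,j}$ must cancel. Each is an evaluation of $f_{v,j}$, and different forms evaluate it at different points:

- the target, if present, uses $\omega$;
- the unique edge of color $z$ at $v$ contributes at most three forms, which use $\alpha_z$, $\beta_z$ and $\gamma_z$.

Evaluations at up to 24 distinct points are linearly independent on $\mathcal P$. So at least 25 used forms involve $f_{v,j}$. At least 24 of them are check forms, and these come from at least 8 distinct edges of $E$ at $v$.

Let $V_j$ be the set of vertices $v$ for which $(v,j')$ is active for some $j'\ge j$. Then $\emptyset\ne V_L\subseteq\dots\subseteq V_1$. Every vertex of $V_1$ meets at least 8 edges of $E$, so

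$$|V_1|\le|E|/4\le2^{L-2}.\tag{4}$$

Now let $j\ge2$ and $v\in V_j$, with $(v,j')$ active and $j'\ge j$. By (3), a used check form involving $f_{v,j'}$ also involves the other endpoint of its edge, at a level of at least $j'-1\ge1$. That endpoint therefore belongs to $V_{j-1}$.

Thus every vertex of $V_j$ meets at least 8 edges spanned by $V_{j-1}$, and $V_{j-1}$ spans at least $4|V_j|$ edges. By (4), Lemma 3.1 applies to $V_{j-1}$ and gives

$$4|V_j|<2|V_{j-1}|.$$

Consequently $|V_1|\ge2^{L-1}$, contradicting (4). ∎

The lemma extends to adaptive queries. Consider a deterministic algorithm that reads the check values of at most $2^L$ edges. Any particular transcript occurs exactly when a fixed set of at most $2^L$ edges has specified check values. Conditional on this event, the targets are still uniform.

### A.4 Online Play with Precomputation

*Proof of Theorem 3.4.* There are $nD=41D^3\,2^L$ deals. Each has at most $2A^{2H}$ histories in its subtree. Since $82D^3\le A$, the bounds on $N$ follow.

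Draw $f$ uniformly, and fix all random bits of the offline and online computations. Let $P(f)$ be the fraction of types $x$ for which the algorithm's first move makes the true claim for level $L$. We show that $\mathbb E P(f)<0.001$.

Set $k=S+1$ and draw $x_1,\dots,x_k$ independently and uniformly from $X$. With its actual precomputed string, the algorithm is correct on all $k$ types with probability $\mathbb E[P(f)^k]$.

Now fix a string $w\in\{0,1\}^S$ that does not depend on $f$. Run the online algorithm with $w$ on each of the $k$ types, stopping a run if it exceeds $Q$ queries. Together, the runs read at most $kQD\le2^L$ edges. By Section A.3, their outputs are independent of the targets. If $m$ of the sampled types are distinct, all runs are therefore correct with probability at most $q^{-m}$.

Each new sample repeats an earlier one with conditional probability at most $k/n$. Hence $\mathbb E[q^{-m}]\le(1/q+k/n)^k$. Jensen's inequality and a union bound over $w$ give

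$$\big(\mathbb EP(f)\big)^k\le\mathbb E[P(f)^k]\le2^S\left(\frac1q+\frac kn\right)^k.$$

We have $q>14400$ and $k/n\le1/(41D^3)$, so

$$\mathbb EP(f)\le2\left(\frac1q+\frac kn\right)<0.001.$$

For fixed $f$ and fixed random bits, the algorithm is a pure strategy. By Lemma 3.2, its payoff against the truthful strategy is at most $-0.98(1-P(f))$. The average over $f$ and the random bits is below $-0.97$. Hence, for some $f$, the average over the random bits is below $-0.9$. The value of $G_f$ is 0, which completes the proof. ∎

### A.5 Public Actions

*Proof of Theorem 3.6.* We compute the verdicts using dealt randomness [4], in the form of one-time truth tables [8].

Actions in $G_f$ belong to the additive group $\mathcal P^b$. The verdict of round $r$ is a function of the deal, $r$, $\ell$ and the two current actions. For $r>1$, it is the least $k<b$ whose level clashes, or $b$ if there is none. We regard verdicts as elements of $\mathbb Z_{b+1}$.

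Extend the deal as follows.

- For every round $r$, the players receive independent uniform pads $\rho_r,\rho'_r\in\mathcal P^b$, one each.
- For every $r<H$ and every possible $\ell$, Player 1 receives an independent uniformly random table $M_{r,\ell}:\mathcal P^b\times\mathcal P^b\to\mathbb Z_{b+1}$.
- Player 2 receives the table $M'_{r,\ell}$ for which $M_{r,\ell}(a,a')+M'_{r,\ell}(a,a')$ is the verdict on the actions $a-\rho_r$ and $a'-\rho'_r$.

To play round $r$ of $G_f$, the players publicly announce $a$ and $a'$. These stand for the actions $a-\rho_r$ and $a'-\rho'_r$. If $r<H$, an additional round follows in which both publicly report their table entries at $(a,a')$. The sum of the reports is the verdict.

If any report is incorrect, the first round with an incorrect report determines the payoff. A sole offender loses 1, and two offenders draw. Otherwise the payoff is that of $G_f$. This game is poker-like and has $2H-1$ rounds.

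Suppose that Player 2 masks truthful claims and reports correctly. Then Player 1 learns no more than in $G_f$:

- Her own pads and tables are uniform and independent of the edge and of Player 2's pads.
- Each of his masked announcements is uniform and independent of the edge and of her earlier observations.
- Each of his reports is the verdict minus an entry that she knows.

An incorrect report gives her $-1$ and cannot help. So her strategy does no better than a randomized strategy in $G_f$ with the same first-round claims. The same argument applies with the roles exchanged, because the tables $M'$ are also uniform and independent of the edge and all pads. Thus the value is 0, and the payoff bound of Lemma 3.2 carries over.

Every simulator call in the new game can be answered from fresh randomness and the check values of the $D$ edges at one vertex. Player 1's own pads and tables can be counted among her random bits. The argument of Section A.4 now applies to her first action after its pad is subtracted. ∎

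## B The Proof of Theorem 4.1

We first bound the cost of the recursion, and then bound the regret of the strategies that it samples.

### B.1 Number of Calls

Arrange the sequences $(\tau_1,\dots,\tau_r)$ in a $T$-ary tree. Order them lexicographically, with each prefix preceding its extensions. A call to Act invokes Act only at ancestors, earlier siblings and descendants of earlier siblings. All of these come earlier in the order, so the recursion terminates.

**Lemma B.1 (Cost).** *Every call to Act makes at most $\exp(O(T^H))$ simulator calls.*

*Proof.* The *cost* of a node is the largest number of simulator calls made by Act with that index, including recursive calls. Let $B=4TH(R+A)$. One invocation directly makes at most $T(R+AH)$ simulator calls and $T(RH+2AH+1)$ calls to Act. These numbers sum to at most $B$.

Traverse the tree in order. Let $C$ be the maximum of 1 and the costs seen so far. A node of depth less than $H$ increases $C$ by a factor of at most $B$. There are at most $2T^{H-1}$ such nodes.

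Next, consider a group of $T$ sibling leaves, and let $C$ be the maximum just before the group. At depth $H$, the simulated continuations make no calls to Act. A leaf therefore calls only its ancestors and its earlier siblings, and it calls each sibling at most once. The costs $C_1,\dots,C_T$ of the leaves satisfy

$$C_j\le BC+\sum_{s<j}C_s,$$

so $C_j\le2^{j-1}BC$. There are $T^{H-1}$ such groups. Every cost is thus at most

$$B^{3T^{H-1}}\,2^{T^H}.$$

Finally, $\ln B=O(\ln T+H\ln A+\ln(1/\epsilon))=O(T)$, which gives the claim. ∎

### B.2 Regret at One Information Set

For a round-$r$ information set $I$, let $\sigma^\tau(I)$ be the distribution of the output of $\mathrm{Act}(I;\tau_1,\dots,\tau_r)$. This defines a nonrandom behavioral profile $\sigma^\tau$ for every $\tau$. Separate calls to Act are independent samples from these distributions.

Fix a round-$r$ information set $I$ of player $i$, and fix $\tau_1,\dots,\tau_{r-1}$. Define

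$$\mu(I)=\sum_{h\in I}\pi_c(h),\qquad \lambda(I)=\frac1{\mu(I)}\sum_{h\in I}\pi_c(h)\pi_o^{\sigma^\tau}(h).$$

Only actions before round $r$ enter $\pi_o^{\sigma^\tau}(h)$. Hence $\lambda(I)$ does not depend on $\tau_r,\dots,\tau_H$.

**Lemma B.2 (Local regret).** *For every action $a$, with $\tau_r,\dots,\tau_H$ independent and uniform,*

$$\mathbb E\big[v_i^{\sigma^\tau}(I,a)-v_i^{\sigma^\tau}(I)\big]\le\eta\,\mu(I)\lambda(I)+\frac{2\mu(I)}R.$$

*Proof.* Write $\mu=\mu(I)$ and $\lambda=\lambda(I)$. If $\lambda=0$, all counterfactual values at $I$ vanish. Otherwise define

$$g_s(a)=\frac{\mathbb E[v_i^{\sigma^\tau}(I,a)\mid\tau_r=s]}{\mu\lambda}\in[-1,1].$$

Let $\sigma_s$ denote $\sigma^\tau(I)$ when $\tau_r=s$. It does not depend on the later indices. The left-hand side of the lemma therefore equals $\mu\lambda\Delta$, where

$$\Delta=\frac1T\sum_{s=1}^T\big(g_s(a)-\langle\sigma_s,g_s\rangle\big)\le2.$$

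Imagine running the loop of Algorithm 1 for all $s=1,\dots,T$. Let $\phi_s$ be the vector added to $\Phi$ in iteration $s$, with $\phi_s=0$ if all trials fail.

A proposed history $h$ is accepted with probability $\pi_o^{\sigma^\tau}(h)$. Some trial thus succeeds with probability $\kappa=1-(1-\lambda)^R$, and the accepted history has probability proportional to $\pi_c(h)\pi_o^{\sigma^\tau}(h)$. The continuations follow $\sigma^\tau$ with $\tau_r=s$ and uniform later indices. It follows that

$$\mathbb E\phi_s=\kappa g_s.$$

Let $w_s$ be the exponential-weights distribution computed from $\phi_1,\dots,\phi_{s-1}$. By the definition of Act, $\mathbb Ew_s=\sigma_s$. Since every iteration uses fresh randomness, $w_s$ and $\phi_s$ are independent. Taking expectations in (2) gives $\kappa\Delta\le\eta$. Hence

$$\Delta=\kappa\Delta+(1-\kappa)\Delta\le\eta+2(1-\lambda)^R.$$

Multiply by $\mu\lambda$ and use $\lambda(1-\lambda)^R\le1/R$. ∎

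### B.3 Exploitability

*Proof of Theorem 4.1.* Fix a pure strategy $\nu$ of player $i$, a round $r$ and the indices $\tau_1,\dots,\tau_{r-1}$. Summing over the round-$r$ information sets of $i$ gives

$$\sum_I\pi_i^\nu(I)\mu(I)\lambda(I)=1,\qquad \sum_I\pi_i^\nu(I)\mu(I)=A^{r-1}.$$

The first sum is the probability of reaching round $r$ when $\nu$ plays against $\sigma_o^\tau$. The second is $A^{r-1}$ times the same probability against a uniformly random opponent.

Apply (1) to $\sigma^\tau$, average over $\tau$, and use Lemma B.2 in each round. Since $\eta\le\epsilon/(4H)$ and $2A^{H-1}/R\le\epsilon/(4H)$, we obtain

$$\mathbb E_\tau\big[u_i(\nu,\sigma_o^\tau)-u_i(\sigma^\tau)\big]\le H\left(\eta+\frac{2A^{H-1}}R\right)\le\frac\epsilon2.$$

Let $\bar\sigma_i$ be the strategy that draws $\tau$ uniformly and then follows $\sigma_i^\tau$. Add the inequalities for the two players. The terms $u_i(\sigma^\tau)$ cancel, leaving

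$$\max_{\nu_1}u_1(\nu_1,\bar\sigma_2)-\min_{\nu_2}u_1(\bar\sigma_1,\nu_2)\le\epsilon.$$

The first term is at least the value of the game, so $\bar\sigma_1$ has exploitability at most $\epsilon$. This is exactly the strategy induced by the online algorithm. Lemma B.1 bounds its cost per move. ∎
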